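# On Instance-Optimal Generalization via Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li and Mao showed that Wasserstein distributionally robust optimization (DRO) with affine decision rules has generalization bounds for every measure of risk. Their radius is fixed in advance and must pay for the least favourable distribution. We construct an explicit radius from random halvings of the sample and prove that it gives the same guarantee. The result holds for every finite order $p$, every norm and every decision set, with no residual term and with a tail bound as the only distributional assumption. The radius is also instance-optimal. At each data-generating distribution, its mean is at most a constant times the median of any other radius with this guarantee, whether deterministic or data-driven. The constant depends only on $p$. For unbounded data this comparison requires the tail bound to hold with a factor two to spare. The main tool is an inequality that lets type-$p$ distances be handled like norms, without regularity of the distributions.

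**Key-words:** distributionally robust optimization, Wasserstein metrics, finite-sample guarantees, resampling, instance optimality

## 1 Introduction

Many classification, regression and risk minimization problems are solved from data through the model

$$\inf_{\beta\in\mathcal D}\ \sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\varepsilon)}\rho^F(Y\cdot\beta^\top X). \tag{1}$$

Here $(Y,X)\in\{-1,1\}\times\mathbb R^n$ has an unknown distribution $F^*$, and $\widehat F_N$ is the empirical distribution of $N$ independent observations. The set $\overline{\mathcal B}_p$ is a type-$p$ Wasserstein ball, and $\rho$ is a distribution-invariant measure of risk. One wants the smallest radius $\varepsilon$ such that, with probability at least $1-\eta$,

$$\rho^{F^*}(Y\cdot\beta^\top X)\le\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\varepsilon)}\rho^F(Y\cdot\beta^\top X)\quad\text{for all }\beta\in\mathcal D\text{ and all }\rho. \tag{2}$$

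Wu, Li and Mao (2022, Theorems 1 and 3) stated bounds of this kind with a radius of order $N^{-1/2}$, up to a logarithm. They assumed light tails and a bounded set $\mathcal D$ away from the origin. Uniformity in $\beta$ also required a Lipschitz measure $\rho$ and a residual term. For $p>1$ that order cannot hold in general (Remark 1). The journal version (Wu et al. 2025) assumes $s>2p$ moments and obtains

$$\varepsilon^p=C\,\frac{(\log(2N+1))^{p/s}}{\sqrt N},$$

where $C$ grows like $\sqrt n$ in the dimension and at least like $\eta^{-1/2}$ in the confidence level.

No radius fixed in advance can improve on the order $N^{-1/(2p)}$. Yet many distributions need far less, and a decision maker rarely knows whether $F^*$ is one of them. We show that this knowledge is unnecessary. For bounded data our radius is $4^{p+1}\widehat Q$. The statistic $\widehat Q$ records how far apart random halves of the sample are, and how far a few added points can move it. We prove three results.

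1. The radius guarantees (2) (Theorem 1).
2. No radius that guarantees (2) is smaller by more than a constant factor, even at a single distribution chosen in its favour (Theorem 2).
3. Up to a constant and an explicit tail term, the radius is no larger than the one that would be chosen with full knowledge of $F^*$ (Theorem 3).

In particular, it is never worse than the radius of Wu et al. (2025) by more than a constant. Section 3.3 gives cases in which it removes the factor $\sqrt n$, replaces $\eta^{-1/2}$ by $\sqrt{\log(1/\eta)}$, or has order $N^{-1/2}$.

### Related work

*From the perspective of generalization bounds.* Esfahani and Kuhn (2018) derive radii from the concentration inequality of Fournier and Guillin (2015). For expected losses, root-$N$ radii are obtained asymptotically by Blanchet et al. (2019), and under transportation inequalities by Gao (2023). The bound of Wu et al. (2025) rests on the max-sliced estimates of Olea et al. (2022). Boedihardjo (2024) gives dimension-free max-sliced estimates, and Nietert et al. (2022) give faster rates for log-concave distributions. These finite-sample results concern the worst case over a class of distributions.

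*From the perspective of resampling.* For $p=1$ the relevant distance is the supremum of an empirical process. Such suprema are bounded by resampling in Koltchinskii (2001), Bartlett et al. (2002), Arlot et al. (2010) and Maillard and Saumard (2026). We take the idea of halving the sample from this literature, and our contribution to validity concerns $p>1$. There the distance is not a norm. Applying the bounded differences inequality to its $p$th power leaves an error of order $N^{-1/(2p)}$, which erases any gain from using the data. Manole et al. (2022) construct adaptive intervals for a different quantity, the trimmed sliced distance between two populations.

Our proofs also borrow Talagrand's (1995) control by several points and the modulus-of-continuity lower bounds of Donoho and Liu (1991) and Low (1997). Lemma 2 is in the spirit of Peyre's (2018) comparison of $W_2$ with a Sobolev norm.

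Section 2 sets up the model, and Section 3 contains the generalization bounds. Section 4 treats regularization and two extensions, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Wasserstein Distributionally Robust Optimization Model

### 2.1 Preliminaries

Fix $p\in[1,\infty)$, a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, and a set $\mathcal D\subseteq\mathbb R^n$ containing some $\beta_0\neq0$. Let $\Xi=\{-1,1\}\times\mathbb R^n$. The ball $\overline{\mathcal B}_p(F_0,\varepsilon)$ consists of the distributions of $(Y_0,X)$ such that $(Y_0,X_0)\sim F_0$ and $\mathbb E\|X-X_0\|^p\le\varepsilon^p$. We write $W_p$ for the type-$p$ Wasserstein distance and $G\phi$ for $\int\phi\,dG$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

Let $F_\beta$ be the distribution of $Y\beta^\top X/\|\beta\|_*$ under $F$, and put

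$$\Delta(F,G)=\sup_{\beta\in\mathcal D\setminus\{0\}}W_p(F_\beta,G_\beta).$$

We use Theorem 2 of Wu et al. (2022), which says the following. As $F$ ranges over $\overline{\mathcal B}_p(F_0,\varepsilon)$, the distributions of $YX$ and of $Y\beta^\top X$ fill exactly the $W_p$-balls of radii $\varepsilon$ and $\varepsilon\|\beta\|_*$ around their distributions under $F_0$.

**Lemma 1.** *Statement (2) holds if and only if $\Delta(\widehat F_N,F^*)\le\varepsilon$.*

*Proof.* If $\Delta(\widehat F_N,F^*)\le\varepsilon$, each projected ball contains the true distribution of $Y\beta^\top X$, which gives (2). Conversely, fix $\beta\ne0$, call this true distribution $\nu$, and take $\rho(V)=-W_p(\mathrm{law}(V),\nu)$. The left side of (2) is zero. The right side is at most $\|\beta\|_*\big(\varepsilon-W_p((\widehat F_N)_\beta,F^*_\beta)\big)$. □

**Remark 1.** Let $n=1$, $Y=1$, $\mathcal D=\{1\}$, and let $X$ be uniform on $\{0,1\}$. Then $\Delta(\widehat F_N,F^*)=|\bar X_N-1/2|^{1/p}$, where $\bar X_N$ is the sample mean. This has order $N^{-1/(2p)}$. For $p>1$, the root-$N$ radius of Wu et al. (2022) therefore fails for the $1$-Lipschitz measure $\rho$ in the proof above. The reason is that the inequality of Fournier and Guillin used there bounds $W_p^p$ rather than $W_p$.

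The proofs use only four properties of $\Delta$, all immediate from its definition.

- **(D1)** $\Delta$ is a pseudometric.
- **(D2)** $\Delta^p$ is jointly convex under mixtures.
- **(D3)** $\Delta(F,G)^p\le\mathbb E\|YX-Y'X'\|^p$ whenever $(Y,X)\sim F$ and $(Y',X')\sim G$.
- **(D4)** For every $R>0$, the map $\lambda(F)=\big(\int(v-R)_+^p\,F_{\beta_0}(dv)\big)^{1/p}$ is $1$-Lipschitz for $\Delta$.

### 2.2 Tail information

Some prior information is needed, because a sample cannot rule out a tiny mass placed very far away. Let $\psi:[0,\infty)\to[0,\infty]$ be left-continuous with $\psi(0)=0$. Suppose that on $(0,\infty)$ the ratio $\psi(u)/u^p$ is nondecreasing, and is neither identically zero nor identically infinite.

**Assumption 1.** *$F^*$ belongs to $\mathcal P=\{F:\mathbb E^F[\psi(\|X\|)]\le1\}$.*

This covers three standard cases.

- For bounded data, $\psi=0$ on $[0,\Gamma]$ and $\psi=\infty$ beyond.
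- For a moment bound of any order $s>p$, $\psi(u)=(u/\Gamma)^s$.
- For the light tails of Wu et al. (2022), $\psi(u)=(e^{u^a}-1)/(A-1)$ with $a>p$ and $A>1$.

**Definition 1.** A *radius rule* is a measurable function of the sample and of independent auxiliary randomness. It is *valid* if, for every $F^*\in\mathcal P$, statement (2) holds for this radius with probability at least $1-\eta$.

Throughout, $0<\eta\le1/20$, $t=\lceil\log_2(64/\eta)\rceil$ and $N\ge8t$. Note that $t\le4\log(1/\eta)$. Define

$$R=\max\{u:\psi(u)\le N/t\},\qquad \tau^p=\sup_{u>R}\frac{(u-R)^p}{\psi(u)},\qquad \bar\tau=R\Big(\frac tN\Big)^{1/p}.$$

Monotonicity of $\psi(u)/u^p$ gives $\tau\le\bar\tau$.

Let $c(y,x)=(y,\min\{1,R/\|x\|\}x)$ be the clipping map onto $\Xi_R=\{(y,x)\in\Xi:\|x\|\le R\}$, and let $F^c$ be the image of $F$ under $c$. Put $\widehat\tau_M^{\,p}=M^{-1}\sum_{i\le M}(\|X_i\|-R)_+^p$. By (D3), for $F\in\mathcal P$,

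$$\Delta(F,F^c)\le\tau,\qquad \Delta(\widehat F_M,\widehat F_M^c)\le\widehat\tau_M,\qquad \mathbb E^F[\widehat\tau_M^{\,p}]\le\tau^p. \tag{3}$$

For bounded data, $R=\Gamma$ and $\tau=\widehat\tau_M=0$.

Let $\mathcal M$ be the set of distributions on $\Xi_R$. It is weakly compact, and $\Delta$ is weakly continuous on it by (D1) and (D3).

## 3 Generalization Bounds

### 3.1 A radius computed from the sample

Let $m=\lfloor N/2\rfloor$, $\theta=4t/m\le1$ and $B=t2^t$. Write $\zeta_i=c(Y_i,X_i)$, and let $\bar F$ be the empirical distribution of $\zeta_1,\dots,\zeta_{2m}$.

A sign vector $\sigma\in\{-1,1\}^m$ selects $\zeta_{2i-1}$ if $\sigma_i=1$, and $\zeta_{2i}$ otherwise. Let $F^\sigma$ be the empirical distribution of the selected half. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^B$ and set

$$\widehat Q_1=\max_{b\le B}\Delta(F^{\sigma^b},F^{-\sigma^b}),\qquad \widehat Q_2=\max_{z\in\Xi_R}\Delta\big(\bar F,(1-\theta)\bar F+\theta\delta_z\big).$$

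With $\widehat Q=\max\{\widehat Q_1,\widehat Q_2\}$, our radius is

$$\widehat\varepsilon=4^{p+1}\widehat Q+\tau+\widehat\tau_N. \tag{4}$$

**Theorem 1.** *Under Assumption 1,*

$$\mathbb P\Big(\rho^{F^*}(Y\cdot\beta^\top X)\le\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\widehat\varepsilon)}\rho^F(Y\cdot\beta^\top X)\ \text{ for all }\beta\in\mathcal D\text{ and all }\rho\Big)\ge1-\eta.$$

*On this event, the optimal value of (1) with $\varepsilon=\widehat\varepsilon$ bounds the out-of-sample risk of every optimal solution.*

The proof has two steps. If $\Delta$ were a norm, the identity $\nu-\mu=L(H-G)$ would give $\Delta(\mu,\nu)=L\Delta(G,H)$. For $p>1$, the cost of a change of mass depends on the distribution in which it takes place. The first step is a substitute for this homogeneity.

**Lemma 2.** *Let $\mu,\nu,G,H\in\mathcal M$ satisfy $\nu-\mu=L(H-G)$ with $L>0$. For every integer $k\ge1$,*

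$$\Delta(\mu,\nu)\le\Big(\frac L{L+k}\Big)^{1/p}\big[\Delta(\mu,G)+k\,\Delta(G,H)+\Delta(G,\nu)\big].$$

Taking $k$ large makes the coefficient of $\Delta(\mu,G)$ and $\Delta(G,\nu)$ small. In the second step these two distances are comparable to the unknown error, so they can be absorbed into the left side.

**Lemma 3.** *With probability at least $1-\eta$, we have $\Delta(\bar F,(F^*)^c)\le(4^{p+1}-1)\widehat Q$.*

**Proof of Theorem 1.** By (D2) and continuity,

$$\Delta\big(\bar F,(1-w)\bar F+wH\big)\le\widehat Q_2\qquad\text{for all }H\in\mathcal M,\ 0\le w\le\theta. \tag{5}$$

In particular $\Delta(\widehat F_N^c,\bar F)\le\widehat Q$, the left side being zero when $N$ is even. By (3) and Lemma 3, with probability at least $1-\eta$,

$$\Delta(\widehat F_N,F^*)\le\widehat\tau_N+\widehat Q+(4^{p+1}-1)\widehat Q+\tau=\widehat\varepsilon.$$

Lemma 1 completes the proof. □

**Remark 2.** The rule uses $O(\eta^{-1}\log\eta^{-1})$ halvings. For finite $\mathcal D$, each distance is computed by sorting. For infinite $\mathcal D$, the supremum over $\beta$ is a nonconvex problem, and we make no claim of efficiency. Any upper bound on $\widehat Q$ preserves Theorem 1. One that is tight within a constant factor also preserves Theorems 2 and 3, up to that factor.

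### 3.2 Optimality at each distribution

If $F^*$ were known, the smallest deterministic radius for $M$ observations and error probability $\alpha$ would be

$$\varepsilon^\circ_M(\alpha)=\min\{r\ge0:\mathbb P(\Delta(\widehat F_M,F^*)>r)\le\alpha\}.$$

A valid rule must cover the typical error at $F^*$. It must also cover the distributions that the sample cannot distinguish from $F^*$. Accordingly, put $\kappa=t/(400N)$ and

$$\mathcal N=\{G\in\mathcal P:\chi^2(F^*\,\|\,G)\le2\kappa\},\qquad \varepsilon^*(F^*)=\max\Big\{\varepsilon_N^\circ(3/5),\ \tfrac12\sup_{G\in\mathcal N}\Delta(F^*,G)\Big\}.$$

Here $\chi^2(F\,\|\,G)=\int(dF/dG)^2\,dG-1$ if $F\ll G$, and it is infinite otherwise.

**Theorem 2.** *Let $F^*\in\mathcal P$.*

*(i) Under $F^*$, every median of every valid rule is at least $\varepsilon^*(F^*)$.*

*(ii) If $\mathbb E^{F^*}[\psi(\|X\|)]\le1/2$, which is automatic for bounded data, then*

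$$(\mathbb E\,\widehat\varepsilon^{\,p})^{1/p}\le C_p\,\varepsilon^*(F^*)\qquad\text{and}\qquad\mathbb P\big(\widehat\varepsilon\le C_p\,\varepsilon^*(F^*)+\widehat\tau_N\big)\ge1-\eta.$$

*Consequently, at every such $F^*$ and for every valid rule $\widetilde\varepsilon$,*

$$\mathbb E\,\widehat\varepsilon\le C_p\operatorname{median}(\widetilde\varepsilon).$$

The constant does not depend on $F^*$, $N$, $n$, $\eta$, $\psi$, $\mathcal D$ or the norm. The competing rule may be designed for the particular $F^*$, provided that it is valid on $\mathcal P$. The next theorem compares $\widehat\varepsilon$ with deterministic radii that need only work at $F^*$.

**Theorem 3.** *For every $F^*\in\mathcal P$,*

$$(\mathbb E\,\widehat\varepsilon^{\,p})^{1/p}\le C_p\Big(\min\big\{\varepsilon^\circ_N(\eta),\ \varepsilon^\circ_{\lceil N/t\rceil}(1/20)\big\}+\bar\tau\Big).$$

### 3.3 Rates

Markov's inequality gives $\varepsilon_M^\circ(1/20)\le20\,\mathbb E\Delta(\widehat F_M,F^*)$. Theorem 3 therefore turns any bound in expectation into a bound on $\widehat\varepsilon$. The rule does not need to know which of these bounds applies.

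**Example 1 (Dimension and confidence level).** Let the norm be Euclidean. If $\|X\|\le\Gamma$, then $\mathbb E\Delta(\widehat F_M,F^*)\le C\Gamma M^{-1/(2p)}$ (Boedihardjo 2024, Corollary 1.3). Hence, in every dimension,

$$\mathbb E\,\widehat\varepsilon\le C_p\Gamma\,(t/N)^{1/(2p)}.$$

Now let $p=1$ and assume only $\mathbb E\|X\|^s\le\Gamma^s$ for some $s>2$. Theorem 1.1 of the same paper gives $\mathbb E\Delta(\widehat F_M,F^*)\le K_s\Gamma M^{-1/2}$, with $K_s$ depending only on $s$. Since $\bar\tau=\Gamma(t/N)^{1-1/s}$,

$$\mathbb E\,\widehat\varepsilon\le C(1+K_s)\,\Gamma\sqrt{\log(1/\eta)/N}.$$

**Example 2 (Log-concave data).** Let the norm be Euclidean, $p<2$, and $\psi(u)=(u/\Gamma)^s$ with $1/p-1/s\ge1/2$. Suppose that $F^*\in\mathcal P$ and that $YX$ happens to be log-concave. Theorem 1 of Nietert et al. (2022) gives $\mathbb E\Delta(\widehat F_M,F^*)=O(\sqrt{(\log M)/M})$. For fixed $F^*$ and $\eta$ we obtain $\mathbb E\,\widehat\varepsilon=O(\sqrt{(\log N)/N})$, the order announced by Wu et al. (2022).

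**Example 3 (Root-$N$ radius for every order).** Let the data be bounded by $\Gamma$, and suppose that every $F^*_\beta$ has a density at least $c_0>0$ on $[-\Gamma,\Gamma]$. Comparing quantile functions shows that, for $G\in\mathcal P$, the distance $W_p(F^*_\beta,G_\beta)$ is at most $1/c_0$ times the Kolmogorov distance.

For $G\in\mathcal N$ the Kolmogorov distance is at most $\sqrt{2\kappa}$. For $G=\widehat F_N$ its supremum over $\beta$ has mean at most $C\sqrt{n/N}$, by the Vapnik–Chervonenkis bound for half-spaces (Vershynin 2018, Theorem 8.3.23). Theorem 2 gives

$$\mathbb E\,\widehat\varepsilon\le C_p\,c_0^{-1}\sqrt{(n+t)/N}\qquad\text{for every }p<\infty.$$

By the two-point example of Remark 1, every valid deterministic radius has order at least $N^{-1/(2p)}$.

## 4 A Regularization Perspective

Suppose that $\rho$ is $L$-Lipschitz on $L^p$. On the event in Theorem 1,

$$\rho^{F^*}(Y\cdot\beta^\top X)\le\rho^{\widehat F_N}(Y\cdot\beta^\top X)+L\,\widehat\varepsilon\,\|\beta\|_*\qquad\text{for all }\beta\in\mathcal D. \tag{6}$$

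Thus (4) also selects a certified regularization parameter. This includes the regularized higher-order hinge, regression and partial-moment models of Wu et al. (2022, Theorem 6), with $\rho(V)=(\mathbb E[\ell^p(V)])^{1/p}$ and $L=1$. The construction can be adjusted to other families of models by changing $\Delta$.

**The case of risk-averse criteria.** Call $\rho$ *risk-averse* if it is nondecreasing in the convex order $\preceq$. The criteria just mentioned are risk-averse. Following Alfonsi et al. (2020), let $T(\mu,\nu)=\min\{W_p(\mu',\nu):\mu'\preceq\mu\}$. Define

$$\Delta_{\rm cx}(F,G)=\sup_{\beta\in\mathcal D\setminus\{0\}}\max\{T(F_\beta,G_\beta),\,T(G_\beta,F_\beta)\}\ \le\ \Delta(F,G).$$

**The case of nonlinear decision rules.** Let $\Delta_{\rm full}(F,G)$ be the distance $W_p$ between the distributions of $YX$ under $F$ and under $G$.

**Proposition 1.** *Theorems 1–3 hold with $\Delta$ replaced by $\Delta_{\rm cx}$ or $\Delta_{\rm full}$, if (2) is replaced as follows, both in Theorem 1 and in Definition 1.*

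*(i) For $\Delta_{\rm cx}$: the inequality in (2), and the same inequality with $F^*$ and $\widehat F_N$ interchanged, hold for all $\beta\in\mathcal D$ and all risk-averse $\rho$.*

*(ii) For $\Delta_{\rm full}$: some member of $\overline{\mathcal B}_p(\widehat F_N,\varepsilon)$ gives $YX$ its true distribution.*

Part (i) yields (6) for risk-averse criteria with a parameter that is never larger. Part (ii) certifies $\rho(f(YX))$ for all $\rho$ and all measurable $f$. When $Y=1$, it gives an instance-optimal radius for the Wasserstein confidence balls of Esfahani and Kuhn (2018).

## 5 Conclusion

The best radius for generalization under all measures of risk can be read off the sample, up to a factor depending only on $p$. Our optimality statements concern balls centred at $\widehat F_N$ that serve a whole family of criteria at once. A single fixed criterion may need a smaller radius. We have not optimized the factor $4^{p+1}$, and the case $p=\infty$ is not covered.

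## References

Alfonsi, A., Corbetta, J. and Jourdain, B. (2020). Sampling of probability measures in the convex order by Wasserstein projection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 1706–1729.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics*, **38**, 51–82.

Bartlett, P. L., Boucheron, S. and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, **48**, 85–113.

Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, **56**, 830–857.

Boedihardjo, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, **19**, 633–667.

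Esfahani, P. M. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, **171**, 115–166.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, **162**, 707–738.

Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, **71**, 2291–2306.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability*, **33**, 1060–1077.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, **47**, 1902–1914.

Korolev, V. and Shevtsova, I. (2012). An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. *Scandinavian Actuarial Journal*, **2012**, 81–105.

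Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, **25**, 2547–2554.

Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Manole, T., Balakrishnan, S. and Wasserman, L. (2022). Minimax confidence intervals for the sliced Wasserstein distance. *Electronic Journal of Statistics*, **16**, 2252–2345.

Nietert, S., Sadhu, R., Goldfeld, Z. and Kato, K. (2022). Statistical, robustness, and computational guarantees for sliced Wasserstein distances. arXiv:2210.09160.

Olea, J. L. M., Rush, C., Velez, A. and Wiesel, J. (2022). The out-of-sample prediction error of the square-root LASSO and related estimators. arXiv:2211.07608.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, **24**, 1489–1501.

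Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, **36**, 423–439.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, **81**, 73–205.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Q., Li, J. Y.-M. and Mao, T. (2022). On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716, version of December 12, 2022.

Wu, Q., Li, J. Y.-M. and Mao, T. (2025). On generalization and regularization via Wasserstein distributionally robust optimization. *Management Science*, doi:10.1287/mnsc.2023.03895.

## A Proofs of Section 3

### A.1 Tools

We use three facts.

**(T1)** (Talagrand 1995, Theorem 3.1.1.) Let $U=(U_1,\dots,U_m)$ have i.i.d. coordinates, and let $\mathcal A$ be a compact set of its possible values. Put

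$$f(u)=\min_{u^1,u^2\in\mathcal A}\#\{i:u_i\notin\{u_i^1,u_i^2\}\}.$$

Then $\mathbb P(f(U)\ge j)\le2^{-j}\,\mathbb P(U\in\mathcal A)^{-2}$.

**(T2)** (Klein and Rio 2005, Theorem 1.1 and Corollary 1.1.) Let $Z=\sup_g\sum_{i\le j}g(\zeta_i)$, where the $\zeta_i$ are i.i.d. and $g$ ranges over a countable class of centred functions with values in $[-1,1]$. Let $v=j\sup_g\operatorname{Var}g(\zeta_1)+2\mathbb EZ$. Then $\operatorname{Var}Z\le v$, and for $x>0$,

$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\big(-x^2/(2v+3x)\big).$$

**(T3)** If $V_1,\dots,V_j$ are i.i.d. with values in an interval of length $b$, then $\mathbb P\big(\sum_i(V_i-\mathbb EV_i)\le2b\big)\ge1/4$.

To prove (T3), let $v$ be the standard deviation of the sum. If $v\le2b$, Cantelli's inequality gives probability at least $1/2$. If $v>2b$, use the Berry–Esseen inequality, whose constant is below $1/2$ (Korolev and Shevtsova 2012). It shows that the centred sum is nonpositive with probability at least $1/2-b/(2v)\ge1/4$.

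Signed measures on $\Xi_R$ carry the weak-* topology. By the Hahn–Banach theorem, a point outside a compact convex set is strictly separated from it by a continuous function on $\Xi_R$. We write $\operatorname{osc}\phi=\max\phi-\min\phi$. Throughout this appendix, $F=(F^*)^c$.

### A.2 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Put $w=L/(L+k)$. For $0\le j\le k$, let

$$\mu_j=(1-j/k)\mu+(j/k)\nu,\qquad K_j=wG+(1-w)\mu_j.$$

Since $(1-w)(\mu_{j+1}-\mu_j)=w(H-G)$, we have $K_{j+1}=wH+(1-w)\mu_j$ for $j<k$. By (D2),

$$\Delta(K_j,K_{j+1})\le w^{1/p}\Delta(G,H),\qquad\Delta(\mu,K_0)\le w^{1/p}\Delta(\mu,G),\qquad\Delta(K_k,\nu)\le w^{1/p}\Delta(G,\nu).$$

The triangle inequality gives the result. □

**Proof of Lemma 3.** Let $\gamma=2^{-t}\le\eta/64$, $V=\Delta(\bar F,F)$ and $k=\lceil4^{p+1}\rceil-4$. Then $(4/(4+k))^{1/p}\le1/4$ and $k+2\le4^{p+1}-1$. It suffices to show that

$$\mathbb P\big(V>(k+2)\widehat Q\big)\le43\gamma.$$

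Choose $d\ge0$ with

$$\mathbb P(V>d)\le41\gamma\le\mathbb P(V\ge d). \tag{7}$$

If $d=0$ we are done. Otherwise, it is enough to prove that $\mathbb P(V\le d,\ \widehat Q\le q)\le2\gamma$ for each $0\le q<d/(k+2)$, and then to let $q$ increase to $d/(k+2)$. Fix such a $q$.

Let $U_i=(\zeta_{2i-1},\zeta_{2i})$. Let $\mathcal A$ be the set of values of $U=(U_1,\dots,U_m)$ for which

$$V\le d,\qquad\widehat Q_2\le q,\qquad\mathbb P_\sigma\big(\Delta(F^\sigma,F^{-\sigma})>q\big)\le\gamma,$$

where $\sigma$ is a uniform sign vector. This set is compact, because $\Delta$ is continuous. If the third condition fails, then $\widehat Q_1\le q$ has conditional probability at most $(1-\gamma)^B\le e^{-t}\le\gamma$. Hence

$$\mathbb P(V\le d,\ \widehat Q\le q)\le\mathbb P(U\in\mathcal A)+\gamma.$$

We suppose that $\mathbb P(U\in\mathcal A)>\gamma$ and derive a contradiction.

*Step 1: two convex sets.* Define

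$$\mathcal T=\mathcal M-\mathcal M,\qquad\mathcal K=\{H-G:\ G,H\in\mathcal M,\ \Delta(G,H)\le q,\ \Delta(G,F)\le d+q\}.$$

Both sets are compact and contain zero. Both are convex, the second by (D2). For a value $u$ of $U$, write

$$D(u,\sigma)=F^\sigma-F^{-\sigma}=\frac1m\sum_{i=1}^m\sigma_i(\delta_{\zeta_{2i-1}}-\delta_{\zeta_{2i}}).$$

Let $u\in\mathcal A$. As $\bar F$ is the average of $F^\sigma$ and $F^{-\sigma}$, (D2) gives $\Delta(F^{-\sigma},F)\le\Delta(F^\sigma,F^{-\sigma})+d$. Therefore

$$\mathbb P_\sigma(D(u,\sigma)\notin\mathcal K)\le\gamma\qquad\text{for all }u\in\mathcal A. \tag{8}$$

For such a $u$ and any $H\in\mathcal M$, inequality (5) shows that both $\theta(H-\bar F)$ and $\theta(\bar F-H)$ lie in $\mathcal K$. Since $\mathcal A$ is nonempty,

$$\theta\mathcal T\subseteq2\mathcal K. \tag{9}$$

*Step 2: from $\mathcal A$ to most samples.* By (T1), $\mathbb P(f(U)\ge3t)\le\gamma$. Fix $u$ with $f(u)<3t$. There are $u^1,u^2\in\mathcal A$ and a partition $I_0,I_1,I_2$ of $\{1,\dots,m\}$ such that $|I_0|<3t$ and $u=u^j$ on $I_j$ for $j=1,2$.

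Let $\sigma^{(j)}$ equal $\sigma$ on $I_j$ and $-\sigma$ elsewhere. Then

$$D(u,\sigma)\in\frac12\sum_{j=1}^2\big[D(u^j,\sigma)+D(u^j,\sigma^{(j)})\big]+\frac{3t}m\mathcal T.$$

Each $\sigma^{(j)}$ is uniform, so (8) applies to all four terms. With $\mathcal C=2\mathcal K+(3t/m)\mathcal T$, we obtain $\mathbb P(D(U,\sigma)\notin\mathcal C)\le5\gamma$.

Let $F'$ and $F''$ be the empirical distributions of the odd- and even-numbered points among $\zeta_1,\dots,\zeta_{2m}$. By exchangeability, $D(U,\sigma)$ has the distribution of $F'-F''$. Hence

$$\mathbb P(F'-F''\notin\mathcal C)\le5\gamma. \tag{10}$$

*Step 3: removing the second half.* Let $\mathcal C'=\mathcal C+(2/m)\mathcal T$. Since $3t+2\le4t$, inclusion (9) gives $\mathcal C'\subseteq4\mathcal K$.

Condition on $F'$, and suppose that $F'-F\notin\mathcal C'$. There is a continuous $\phi$ with

$$(F'-F)\phi>\max_{D\in\mathcal C}D\phi+\frac2m\operatorname{osc}\phi.$$

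By independence and (T3), $(F''-F)\phi\le(2/m)\operatorname{osc}\phi$ with conditional probability at least $1/4$. In that case $F'-F''\notin\mathcal C$. So (10) gives $\mathbb P(F'-F\notin\mathcal C')\le20\gamma$. The same bound holds for $F''$, and convexity yields

$$\mathbb P(\bar F-F\in4\mathcal K)\ge1-40\gamma.$$

*Step 4: absorbing the error.* On this event, $\bar F-F=4(H-G)$ with $\Delta(G,H)\le q$ and $\Delta(G,F)\le d+q$. Lemma 2 gives

$$V\le\tfrac14\big[(d+q)+kq+(d+q+V)\big].$$

Thus $3V\le2d+(k+2)q<3d$. It follows that $\mathbb P(V\ge d)\le40\gamma$, which contradicts (7). □

### A.3 Proofs of Theorems 2 and 3

For $r>0$, define

$$\mathcal U=\{G\in\mathcal M:\Delta(G,F)\le r\},$$

$$\Phi=\{\phi\text{ continuous on }\Xi_R:\ F\phi=0\text{ and }H\phi-G\phi\le1\text{ for all }G,H\in\mathcal U\}.$$

Let $S(G)=\sup_{\phi\in\Phi}G\phi$. This function is nonnegative and convex, and $S\le1$ on $\mathcal U$.

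**Lemma 4.** *Suppose that*

*(a) $\operatorname{osc}\phi\le1/\kappa$ for all $\phi\in\Phi$;*

*(b) $F\phi^2\le9/\kappa$ for all $\phi\in\Phi$;*

*(c) $\mathbb P(\widehat F_M^c\in\mathcal U)\ge1/4$ for some integer $M\in[N/t,N]$.*

*Then $\mathbb P\big(\widehat Q>Cpr(1+x/t)\big)\le e^{-x}$ for all $x\ge0$. In particular, $(\mathbb E\widehat Q^p)^{1/p}\le C_pr$.*

*Proof.* We first show that

$$\Delta(G,F)\le3pr\,(S(G)+2)\qquad\text{for all }G\in\mathcal M. \tag{11}$$

Let $L=\lfloor S(G)\rfloor+1$, which is finite by (a). We claim that $G-F\in L(\mathcal U-\mathcal U)$. Otherwise, separation gives a continuous $\phi$ with $F\phi=0$ and

$$G\phi/L>\max_{D\in\mathcal U-\mathcal U}D\phi\ge0.$$

Rescaling so that $G\phi=L$ makes $\phi$ a member of $\Phi$, which contradicts $S(G)<L$. This proves the claim.

Lemma 2 with $k=L$ now gives

$$\Delta(F,G)\le2^{-1/p}\big[r+2Lr+r+\Delta(F,G)\big].$$

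Since $2^{1/p}-1\ge(\log2)/p$, inequality (11) follows.

Next let $S_j=S(\widehat F_j^c)$. The class $\Phi$ is separable in the uniform norm, and $|\kappa\phi|\le1$ by (a). Applying (T2) to $\kappa\Phi$ and using (b), we obtain

$$\operatorname{Var}S_j\le\frac{9+2\mathbb ES_j}{j\kappa},\qquad\mathbb P(S_j\ge\mathbb ES_j+y)\le\exp\Big(-\frac{j\kappa y^2}{18+4\mathbb ES_j+3y}\Big). \tag{12}$$

By (c), $\mathbb P(S_M\le1)\ge1/4$ and $M\kappa\ge1/400$. Chebyshev's inequality gives $(\mathbb ES_M-1)_+^2\le1600(9+2\mathbb ES_M)$, so $\mathbb ES_M\le C$.

By Jensen's inequality, $\mathbb ES_j$ is nonincreasing in $j$ and $j\,\mathbb ES_j$ is nondecreasing. Hence $\mathbb ES_m\le3\mathbb ES_N\le3\mathbb ES_M$. Since $m\kappa\ge t/1200$, (12) yields, for a large enough $C$,

$$\mathbb P\big(S_m>C(1+x/t)\big)\le e^{-2t-x}.$$

Each of the $2B\le e^{2t}$ measures $F^{\pm\sigma^b}$ is distributed as $\widehat F_m^c$. So with probability at least $1-e^{-x}$, all of them satisfy $S\le C(1+x/t)$. By convexity, $\bar F$ then does too. Finally, for every $z\in\Xi_R$,

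$$S\big((1-\theta)\bar F+\theta\delta_z\big)\le S(\bar F)+\theta/\kappa\le S(\bar F)+4800.$$

Apply (11) to each measure appearing in $\widehat Q$ and use the triangle inequality. □

Both theorems verify (b) through the same construction. Suppose that (a) holds and that some $\phi\in\Phi$ has $v^2=F\phi^2>9/\kappa$, with $v>0$. Put $h=\sqrt\kappa\,\phi/v$. Then $Fh=0$, $Fh^2=\kappa$ and $|h|\le1/3$. The distribution $G_\phi$ with density $1+h\circ c$ with respect to $F^*$ satisfies

$$\chi^2(G_\phi\,\|\,F^*)=\kappa,\qquad\chi^2(F^*\,\|\,G_\phi)=F\Big(\frac{h^2}{1+h}\Big)\le2\kappa,\qquad G_\phi^c\,\phi=\sqrt\kappa\,v>3. \tag{13}$$

**Proof of Theorem 2.** Write $\varepsilon^*=\varepsilon^*(F^*)$.

(i) Let $\widetilde\varepsilon$ be valid, and let $r_0$ satisfy $\mathbb P_{F^*}(\widetilde\varepsilon\le r_0)\ge1/2$. By Lemma 1, the event

$$\mathcal E=\{\Delta(\widehat F_N,F^*)\le\widetilde\varepsilon\le r_0\}$$

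has $\mathbb P_{F^*}(\mathcal E)\ge0.45$. Hence $\varepsilon_N^\circ(3/5)\le r_0$.

For $G\in\mathcal N$, the Cauchy–Schwarz inequality and $t\le4\log(1/\eta)$ give

$$0.45^2\le(1+2\kappa)^N\,\mathbb P_G(\mathcal E)\le\eta^{-1/50}\,\mathbb P_G(\mathcal E).$$

As $\eta\le1/20$, this implies $\mathbb P_G(\mathcal E)>\eta$. Validity at $G$ then provides an outcome in $\mathcal E$ with $\Delta(\widehat F_N,G)\le\widetilde\varepsilon$. Therefore $\Delta(F^*,G)\le2r_0$, and so $\varepsilon^*\le r_0$.

(ii) Observe first that

$$(1-w)F^*+w\delta_{(y,x)}\in\mathcal N\quad\text{whenever }0<w\le\kappa\text{ and }w\,\psi(\|x\|)\le1/2. \tag{14}$$

Indeed, this mixture belongs to $\mathcal P$, and the density of $F^*$ with respect to it is at most $1/(1-w)\le1+2\kappa$.

We show that $\tau\le C_p\varepsilon^*$. We may assume $\tau>0$. Choose $u>R$ with $(u-R)^p/\psi(u)\ge\tau^p/2$, and set $w=1/(400\psi(u))\le\kappa$. Choose $x_0$ with $\|x_0\|=1$ and $\beta_0^\top x_0=\|\beta_0\|_*$. By (14), the distributions

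$$G_0=(1-w)F^*+w\delta_{(1,0)},\qquad G_1=(1-w)F^*+w\delta_{(1,ux_0)}$$

belong to $\mathcal N$. They satisfy $\lambda(G_0)\le\tau$ and $\lambda(G_1)^p\ge\lambda(G_0)^p+\tau^p/800$. By concavity of the $p$th root and (D4),

$$\big((1+1/800)^{1/p}-1\big)\tau\le\lambda(G_1)-\lambda(G_0)\le\Delta(G_0,G_1)\le4\varepsilon^*.$$

Now take any $r>2\varepsilon^*+101\tau$. By (3), $G^c\in\mathcal U$ for every $G\in\mathcal N$. We check the conditions of Lemma 4.

- By (14), $(1-\kappa)F+\kappa\delta_z\in\mathcal U$ for all $z\in\Xi_R$. Comparing two values of $z$ gives (a).
- If (b) failed, then $G_\phi\le2F^*$ would belong to $\mathcal P$, and hence to $\mathcal N$ by (13). This would give $G_\phi^c\phi\le1$, contradicting (13).
- By (3) and Markov's inequality, $\mathbb P(\widehat\tau_N>100\tau)\le1/100$. Hence $\mathbb P(\widehat F_N^c\in\mathcal U)\ge2/5-1/100$, which gives (c) with $M=N$.

Apply Lemma 4 and let $r$ decrease to $2\varepsilon^*+101\tau\le C_p\varepsilon^*$. The moment bound follows from (3) and (4). The probability bound follows by taking $x=t$. □

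**Proof of Theorem 3.** Let $(M,\alpha)$ be either $(N,\eta)$ or $(\lceil N/t\rceil,1/20)$. The quantity $\alpha(1+\kappa)^M$ is at most $\eta^{0.99}$ in the first case and at most $e^{1/200}/20$ in the second. In both cases it is at most $0.052$.

Take $r=\varepsilon_M^\circ(\alpha)+101\bar\tau$. For $z\in\Xi_R$, (D3) gives

$$\Delta\big(F,(1-t/N)F+(t/N)\delta_z\big)\le2\bar\tau\le r.$$

Therefore $\operatorname{osc}\phi\le N/t\le M$ for all $\phi\in\Phi$. In particular (a) holds.

By (3), $\widehat F_M^c\in\mathcal U$ on the event

$$\mathcal E=\{\Delta(\widehat F_M,F^*)\le\varepsilon_M^\circ(\alpha),\ \widehat\tau_M\le100\bar\tau\}.$$

Since $\mathbb P_{F^*}(\mathcal E)\ge0.94$, condition (c) holds.

Suppose that (b) fails, and draw the sample from $G_\phi$. By Cauchy–Schwarz and (13), the first condition in $\mathcal E$ fails with probability at most $\sqrt{0.052}<0.23$. Since $G_\phi\le2F^*$, Markov's inequality shows that the second fails with probability at most $0.02$. Thus $\mathbb P_{G_\phi}(\mathcal E)>3/4$.

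On the other hand, (T3) applied to $-\phi$ shows that, with probability at least $1/4$,

$$\widehat F_M^c\,\phi\ge G_\phi^c\,\phi-\frac2M\operatorname{osc}\phi>1.$$

The two events must intersect, but $\widehat F_M^c\phi\le1$ on $\mathcal E$. This contradiction proves (b). Lemma 4, together with (3), (4) and $\tau\le\bar\tau$, gives the theorem. □

## B Proofs of Section 4

**Proof of Proposition 1.** The preceding proofs use only Lemma 1 and (D1)–(D4). For $\Delta_{\rm full}$, the four properties are standard, and the analogue of Lemma 1 is the projection result quoted in Section 2.1.

Consider $\Delta_{\rm cx}$. The minimum defining $T$ is attained, because $\{\mu':\mu'\preceq\mu\}$ is closed and has uniformly integrable $p$th moments, and so is $W_p$-compact. By Strassen (1965), $\mu'\preceq\mu$ holds exactly when there are $V'\sim\mu'$ and $V\sim\mu$ with $\mathbb E[V\mid V']=V'$. We need two known consequences (see Alfonsi et al. 2020).

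1. *If $\nu'\preceq\nu$, there is $\mu'\preceq\mu$ with $W_p(\mu',\nu')\le W_p(\mu,\nu)$.* Take an optimal coupling $(V,Z)$ of $(\mu,\nu)$, and $Z'\sim\nu'$ with $\mathbb E[Z\mid Z']=Z'$. Let $\mu'$ be the distribution of $\mathbb E[V\mid Z']$, and apply Jensen's inequality.
2. *If $\mu'\preceq\mu$, there is $\nu'\succeq\nu$ with $W_p(\mu,\nu')\le W_p(\mu',\nu)$.* Take an optimal coupling $(V',Z)$ of $(\mu',\nu)$, and $V\sim\mu$ with $\mathbb E[V\mid V',Z]=V'$. Let $\nu'$ be the distribution of $Z+V-V'$.

Let $\mu_1'\preceq\mu_1$ and $\mu_2'\preceq\mu_2$ attain $T(\mu_1,\mu_2)$ and $T(\mu_2,\mu_3)$. The first fact gives $\mu_1''\preceq\mu_1'$ with $W_p(\mu_1'',\mu_2')\le T(\mu_1,\mu_2)$. Hence $T(\mu_1,\mu_3)\le T(\mu_1,\mu_2)+T(\mu_2,\mu_3)$, which proves (D1).

Property (D2) holds because mixtures preserve the convex order, and (D3) holds because $\Delta_{\rm cx}\le\Delta$. Property (D4) follows from the second fact, since $\mu\mapsto\big(\int(v-R)_+^p\,d\mu\big)^{1/p}$ is nondecreasing in the convex order and $1$-Lipschitz for $W_p$.

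It remains to prove the analogue of Lemma 1. If $T(\mu,\nu)\le\varepsilon$, the second fact shows that every risk-averse $\rho$ satisfies

$$\rho(\nu)\le\sup\{\rho(\nu'):W_p(\mu,\nu')\le\varepsilon\}.$$

Conversely, $\rho=-T(\cdot,\nu)$ is risk-averse and $1$-Lipschitz for $W_p$, and it vanishes at $\nu$. For this $\rho$, the displayed inequality forces $T(\mu,\nu)\le\varepsilon$. Apply this equivalence to each projection, in both directions. It shows that the statement in (i) holds exactly when $\Delta_{\rm cx}(\widehat F_N,F^*)\le\varepsilon$. □
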